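\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Hardness of exact fixation probabilities for the Birth-Death and Death-Birth Moran processes on the weighted star graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Souza and Neves [arXiv:2003.05462] gave explicit formulae for the fixation probabilities of the birth-death (BD) and death-birth (DB) Moran processes on a star whose $n$ edges have equal weights. We show that their solution does not extend to arbitrary weights. For BD, let fitnesses depend on the population frequency through any fixed pay-off matrix with positive rational entries. Unless the four entries are equal, it is \#P-hard to compute, with a prescribed number of digits, the fixation probability of one mutant at a given leaf of a star with weights written in binary. This includes every constant rational relative fitness $r\neq1$. For DB, we prove \#P-hardness when the constant fitness $r$ and the initial configuration are part of the input, even if $r$ and the weights are written in unary. We also give a bound that needs no complexity assumption. Under both rules, the fixation probability of a mutant at the center, as a function of $r$ and the weights, has no arithmetic formula of length less than $2^n-n-2$.
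\end{abstract}

\section{Introduction}\label{secintro}

The Moran process \cite{moran} describes the competition between two types of individuals in a population of constant size $N$. Without mutations one type eventually takes over, and the probability that a given type does so is its \textit{fixation probability}. In a fully mixed population it has an explicit expression, even when fitnesses depend on the frequencies of the types \cite{taylor}.

Lieberman, Hauert and Nowak \cite{lieberman} placed the individuals on the vertices of a \textit{weighted graph}. The fixation probabilities then solve a linear system with about $2^N$ unknowns. For an advantageous mutant on an unweighted undirected graph they can be estimated efficiently by simulation \cite{diaz}, but exact solutions are scarce.

The best known of them is for the \textit{star graph}, in which $n$ leaves are joined to a center. Broom and Rycht\'a\v{r} \cite{broom} solved it for constant fitness and birth-death (BD) updating, and a martingale derivation appeared in \cite{monk}. Games between neighbors on the star were treated in \cite{hadji}. De Souza and Neves \cite{souza} obtained formulae for every initial configuration, for fitnesses depending arbitrarily on the population frequency, and for both BD and death-birth (DB) updating. Mixtures of the two rules have since been solved as well \cite{mixed,brewster}. In all these solutions the leaves are interchangeable. Stars with two different edge weights were studied by Bhaumik and Masuda \cite{bhaumik}.

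One might hope that equal weights are only a convenience. Each leaf interacts with a single vertex, and many problems that are hard on general graphs, such as computing the Ising partition function, are easy on trees with any weights. The hardness results of Ibsen-Jensen, Chatterjee and Nowak \cite{ibsen} do not exclude this hope, because they use elaborate graphs and models in which reproduction depends on the types of the neighbors. We know of no earlier hardness result for fixation on stars, or on trees.

In this paper we will prove three lower bounds for the star with arbitrary weights.
\begin{itemize}
\item Under either rule, every arithmetic formula for the fixation probability of a mutant at the center, in terms of a constant fitness $r$ and the weights, has exponential length (Theorem \ref{thdeg}).
\item Under DB, computing fixation probabilities is \#P-hard when $r$ and the initial configuration are part of the input, even if $r$ and the weights are integers written in unary (Theorem \ref{thDB}).
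\item Under BD, with weights in binary, we classify all fixed pay-off matrices with positive rational entries. The problem is easy if the four entries are equal. Otherwise it is \#P-hard, already for one mutant at a given leaf (Theorem \ref{thBD}).
\end{itemize}
The last result also gives hardness under DB for each fixed rational $r\neq1$, on weighted trees of diameter four (Corollary \ref{cor}). Throughout, computing means finding a prescribed number of digits. Our results say nothing against rough estimates.

In Sect.~\ref{secMoran} we define the processes. In Sect.~\ref{secExact} we bound the length of exact formulae. In Sect.~\ref{secComp} we prove the hardness results, first for DB and then for BD. Sect.~\ref{secconc} lists what remains open.

\section{The Moran process}\label{secMoran}

Consider a star with $n$ leaves and $N=n+1$ vertices, each occupied by an individual of type A or B. The edge to leaf $j$ is undirected and has weight $w_j>0$. We put $p_j=w_j/\sum_l w_l$. For a set $S$ of leaves we write $w(S)=\sum_{j\in S}w_j$, and similarly for other families of numbers. We abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S+j$ and $S-j$.

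Fitnesses are those of \cite{souza}. Given a pay-off matrix $M=(m_{kl})$ with positive entries, let
\[
F(x)=m_{11}x+m_{12}(1-x),\qquad G(x)=m_{21}x+m_{22}(1-x),\qquad R=F/G .
\]
When the whole population contains $i$ individuals of type A, their relative fitness is
\begin{equation}\label{ri}
r_i=\frac{m_{11}(i-1)+m_{12}(N-i)}{m_{21}i+m_{22}(N-i-1)}
=\frac{F(is)-m_{11}s}{G(is)-m_{22}s},\qquad s=\frac1N .
\end{equation}
For $1\le i\le N-1$ it lies between two positive constants depending only on $M$. The \textit{frequency-independent} case $r_i=r$ corresponds to the rows $(r,r)$ and $(1,1)$.

Under BD, an individual is drawn with probability proportional to fitness, and its offspring replaces a neighbor drawn with probability proportional to edge weight. Under DB, a uniformly drawn individual dies, and is replaced by the offspring of a neighbor drawn with probability proportional to fitness times edge weight.

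A \textit{configuration} is a pair $(c,S)$, where $S$ is the set of leaves of type A, and $c$ is 1 if the center is A and 0 otherwise. We denote by $P^c_S$ the fixation probability of A from $(c,S)$. It depends only on the sequence of jumps between distinct configurations. We may therefore rescale the transition probabilities out of each configuration and read them as rates in continuous time. With $i=|S|$, the rates are
\begin{equation}\label{rates}
\begin{array}{l|c|c}
 & \textrm{BD} & \textrm{DB}\\ \hline
(0,S)\to(1,S) & i\,r_i & \phi(S)\\
(1,S)\to(0,S) & n-i & 1-\phi(S)\\
(0,S)\to(0,S-j),\ j\in S & p_j & 1\\
(1,S)\to(1,S+j),\ j\notin S & r_{i+1}\,p_j & 1
\end{array}
\end{equation}
For DB we will need only frequency-independent fitness, for which
\begin{equation}\label{phi}
\phi(S)=\frac{r\,w(S)}{r\,w(S)+w(S^c)} .
\end{equation}

We record two facts. First, the DB chain is absorbed in mean time at most $N$, whatever the values $\phi(S)\in[0,1]$ on the nonempty proper subsets. Indeed, every vertex dies at rate 1, and between two deaths of the center all the leaves copy it with probability $1/N$.

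Second, let $\cQ$ be the generator of a finite absorbing chain, restricted to the transient states. If the mean absorption time is always at most $\tau$, then $\|\cQ^{-1}\|\le\tau$ in the maximum norm. By the Neumann series, every complex matrix $\cQ'$ with $\|\cQ'-\cQ\|\le1/(2\tau)$ is invertible, and
\begin{equation}\label{neumann}
\|\cQ'^{-1}-\cQ^{-1}\|\le2\tau^2\,\|\cQ'-\cQ\| .
\end{equation}

\section{Exact fixation probabilities in the weighted star graph}\label{secExact}

Some cases are easy. If the leaves form $k$ classes of equal weight, with sizes $n_1,\dots,n_k$, symmetry leaves fewer than $2\prod_l(n_l+1)$ unknowns. For $k=1$ the formulae of \cite{souza}, with sums and products written out, have length $O(n^2)$. If $r_i\equiv1$, the usual neutral martingale \cite{antal} works for any weights. For BD it gives
\begin{equation}\label{neutral}
P^c_S=\frac{c+\sum_{j\in S}1/p_j}{1+\sum_{j}1/p_j},
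\end{equation}
as one checks directly from (\ref{rates}).

Now take frequency-independent fitness and arbitrary weights. By Cramer's rule, $P^1_\emptyset=U/V$ for coprime polynomials $U,V$ in $r,w_1,\dots,w_n$. A probability stays bounded as $r\to0$, so $V_0=V|_{r=0}$ is not the zero polynomial. Each Taylor coefficient of $P^1_\emptyset$ at $r=0$ is then a polynomial divided by a power of $V_0$. We will find a coefficient with a pole along each hyperplane
\begin{equation}\label{hyper}
w(S)=0,\qquad 2\le|S|\le n-1 .
\end{equation}

\textbf{DB case}: At $r=0$ we have $\phi(S)=0$ for every proper subset $S$, so the chain does not depend on the weights. For these $S$ it has $P^0_S=0$ and $P^1_S=1/(n-|S|+1)$. Let $\tau_S>0$ be the mean time that this chain, started at $(1,\emptyset)$, spends in $\{(0,S),(1,S)\}$. Differentiating the linear system gives
\[
\frac{\partial P^1_\emptyset}{\partial r}\Big|_{r=0}
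=\sum_{0<|S|<n}\frac{\tau_S}{n-|S|+1}\,\frac{w(S)}{w(S^c)} ,
\]
which has all the poles (\ref{hyper}).

\textbf{BD case}: For fixed weights, a jump increases the number of A individuals with probability at most $Cr$, for some constant $C$. A path from $(1,\emptyset)$ to fixation with $k$ decreasing jumps has $n+k$ increasing ones. Such paths have total probability at most $2^{n+2k}(Cr)^{n+k}$, so those with $k\geq2$ contribute $O(r^{n+2})$. Those with $k=0$ contribute a series whose coefficients are polynomials in the $p_j$. A path with $k=1$ is a path with $k=0$ plus one detour $(1,S)\to(0,S)\to(1,S)$. These paths contribute
\[
r^{n+1}\,p_1\cdots p_n\sum_{0<|S|<n}\binom{n}{|S|}^{-1}\frac{|S|}{p(S)}+O(r^{n+2}) .
\]
Hence the coefficient of $r^{n+1}$ has all the poles (\ref{hyper}).

In both cases $V_0$ is divisible by $2^n-n-2$ pairwise non-proportional linear forms. An \textit{arithmetic formula} is an expression built from variables and constants by the four operations. By induction, a formula with $\ell$ occurrences of variables is a ratio of polynomials of degree at most $\ell$. We have proved:

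\begin{theorem}\label{thdeg}
Let $n\geq3$ and let fitness be frequency-independent. Under both BD and DB, the reduced denominator of $P^1_\emptyset$, as a rational function of $r,w_1,\dots,w_n$, has degree at least $2^n-n-2$. Every arithmetic formula for it contains at least that many occurrences of variables.
\end{theorem}

\section{Complexity}\label{secComp}

Theorem \ref{thdeg} leaves room for a fast numerical algorithm. By \textit{computing} a fixation probability we mean returning it with error at most $2^{-k}$, where $k$ is given in unary. An exact solution that can be evaluated in polynomial time would do this. We will show that a subroutine for this task allows us to count the perfect matchings of a bipartite graph in polynomial time. That problem is \#P-complete \cite{valiant1}, so the task is \#P-hard. Both reductions use the following three tools.

\medskip
\textbf{A counting problem.} For an ordering $\sigma$ of a finite set, let $\sigma_i$ be the \textit{set} of its first $i$ elements. We first turn matchings into orderings. The construction adapts the device of actual and dummy copies used by Garey and Johnson for 4-Partition \cite{garey}; see \cite{bosboom} for related counting problems.

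Take a bipartite graph with $\nu$ edges and no isolated vertices, and number the vertices on each side starting from 1. Fix $e\in\{0,1,2,3\}$. We create $q=3\nu+e$ \textit{items}, each carrying a vector in $\mathbb Z^6$:
\begin{itemize}
\item for each edge $uv$, one item $(-1,-1,-u,-v,0,0)$;
\item for each left vertex $u$, $\deg u$ items $(1,0,u,0,\mu,0)$;
\item for each right vertex $v$, $\deg v$ items $(0,1,0,v,-\mu,0)$;
\item $e$ padding items $(0,0,0,0,0,1)$.
\end{itemize}
Here $\mu=1$ for exactly one copy of each vertex, and $\mu=0$ for the others. Reading the vectors as signed digits in base $2q\nu+1$ gives integers $a_1,\dots,a_q$. A set of these integers sums to zero exactly when the vectors do. From now on \textit{polynomial}, said of a quantity, means bounded by a polynomial in $\nu$. The $|a_j|$ are polynomial.

A zero-sum set contains no padding and equally many items of the other three kinds. Its size is therefore one of $0,3,\dots,3\nu$. A zero-sum triple consists of an edge and one copy of each of its endpoints, with the same $\mu$. In a partition of the $3\nu$ non-padding items into such triples, the edges with $\mu=1$ form a perfect matching. Each perfect matching arises from $\prod_v(\deg v-1)!$ partitions, the product being over all vertices. Thus
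\begin{equation}\label{defZ}
Z=\#\{\sigma:\ a(\sigma_3)=a(\sigma_6)=\dots=a(\sigma_{3\nu})=0\}
\end{equation}
is $e!\,\nu!\,6^\nu\prod_v(\deg v-1)!$ times the number of perfect matchings. It suffices to compute $Z$, for any one value of $e$.

\medskip
\textbf{Extrapolation.} Let $B$ be a positive integer, and let $Y$ be analytic with $|Y|\le B$ on the closed disc $|s|\le1/B$. Let $\Pi$ be the polynomial interpolating $Y$ at $s_l=1/(8Bl)$, $l=1,\dots,\lambda$. For $|s|\le1/(8B)$, Hermite's remainder formula gives
\[
|Y(s)-\Pi(s)|=\frac1{2\pi}\left|\oint_{|\zeta|=1/B}\frac{Y(\zeta)}{\zeta-s}\prod_{l=1}^{\lambda}\frac{s-s_l}{\zeta-s_l}\,d\zeta\right|
\le2B\left(\frac27\right)^{\lambda}.
\]
By Cauchy's estimate, the coefficients of $s^k$ in $Y$ and $\Pi$ differ by at most $2B(8B)^k(2/7)^\lambda$. The coefficients of $\Pi$ are linear combinations of the $Y(s_l)$, with rational multipliers whose length is polynomial in $\lambda$ and $\log B$.

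So, if $B$ and $k$ are polynomial, we can find any polynomial number of digits of the $k$-th Taylor coefficient of $Y$. We need only polynomially many digits of the values $Y(1/\ell)$ at polynomial integers $\ell\geq8B$.

\medskip
\textbf{Interpolation.} As is usual in counting complexity \cite{valiant2}, we will recover polynomials from their values. Suppose that a rational function of at most three variables, multiplied by a given denominator, is a polynomial of polynomial degree. Its exact values on a large enough product grid then yield that polynomial explicitly, and we say that we \textit{know} the function. All numbers involved will have polynomial length. Substitutions, limits in one variable and extraction of coefficients then take polynomial time. In particular, we may evaluate a known function at negative weights, although the subroutine is called only with positive ones.

\subsection{DB case}

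We first force the process to remove the A leaves one at a time. This produces a sum over orderings, from which we then extract $Z$.

\medskip
\textbf{Two limits.} Let $L$ be a set of polynomially many leaves with polynomial positive integer weights. Let $x$ be a polynomial positive integer. Add $K$ \textit{heavy} leaves of weight $x\ell$, take $r=K\ell$, and start from $(0,L)$. If the A leaves are $S\subseteq L$ together with $k$ heavy ones, (\ref{phi}) becomes
\[
\phi=\frac{w(S)+kx\ell}{w(S)+kx\ell+(K-k)x/K+w(L\setminus S)/(K\ell)} .
\]
As a function of $s=1/\ell$, this is analytic for $|s|\le1/(8w(L))$, and differs there by $O(w(L)|s|)$ from its value at $s=0$. That value is 1 if $k\geq1$, and
\[
\phi_0(S)=\frac{w(S)}{w(S)+x}
\]
if $k=0$. The chain at $s=0$ has mean absorption time at most $N$. By (\ref{neumann}), for polynomial $K$ the extinction probability of A is analytic and bounded on a disc of inverse polynomial radius. Extrapolation gives its value at $s=0$ with any polynomial number of digits.

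In the chain at $s=0$, fixation is certain once a heavy leaf becomes A, since the center is then A and never changes again. The extinction probabilities $\varepsilon^c_S$, $S\subseteq L$, therefore satisfy $\varepsilon^0_\emptyset=1$ and
\begin{align*}
(|S|+\phi_0(S))\,\varepsilon^0_S&=\sum_{j\in S}\varepsilon^0_{S-j}+\phi_0(S)\,\varepsilon^1_S ,\\
\varepsilon^1_S&=\frac1K\Big[\sum_{j\in L\setminus S}(\varepsilon^1_{S+j}-\varepsilon^1_S)+(1-\phi_0(S))(\varepsilon^0_S-\varepsilon^1_S)\Big].
\end{align*}
The first equation makes $\varepsilon^0$ an affine function of $\varepsilon^1$, whose constant and linear parts have norm at most 1. The second is then a contraction for complex $1/K$ of modulus at most $1/(4|L|+4)$. Its solution is analytic and bounded on that disc, so we may extrapolate again, now to $1/K=0$.

At that point $\varepsilon^1=0$ and $\varepsilon^0_L=\sum_\sigma\prod_i(i+\phi_0(\sigma_i))^{-1}$, where $\sigma$ runs over the orderings of $L$. Multiplying by $(|L|+1)!$, we obtain any polynomial number of digits of
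\begin{equation}\label{Phi}
\Phi=\sum_\sigma\prod_{i=1}^{|L|}\left(1+\frac{x}{(i+1)\,w(\sigma_i)+ix}\right).
\end{equation}
All calls to the subroutine have used polynomial integers for $r$ and the weights.

\medskip
\textbf{Extracting $Z$.} The pole of the $i$-th factor in (\ref{Phi}) is at $w(\sigma_i)=-ix/(i+1)$. We bring these poles together by shifting $i$.

Take $e=0$. Let $L$ consist of the $q$ items, with weights $z+a_j$, and of $b\geq1$ extra leaves of weight $\omega$. The denominator belonging to a set is determined by its number of items, the sum of their $a_j$, and its number of extra leaves. So, for polynomial $b$, there are only polynomially many denominators. Their product times $\Phi$ is a polynomial in $x,z,\omega$ with integer coefficients and polynomial degree. Rounding gives its exact values on a grid of positive integers with $z>\max_j|a_j|$. Hence we know $\Phi(x,z,\omega)$.

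The $i$-th denominator involves $z$ unless $\sigma_i$ consists of extra leaves only, in which case it is $i((i+1)\omega+x)$. Thus only the orderings that begin with all $b$ extra leaves have a pole along $(b+1)\omega+x=0$. Multiply $\Phi$ by $b((b+1)\omega+x)/x$, and then put $\omega=-y$ and $x=(b+1)y$. The result is the positive number
\[
b!\prod_{i=1}^{b-1}\left(1+\frac{b+1}{i(b-i)}\right)
\]
times
\[
\Psi(b,y,z)=\sum_\sigma\prod_{i=1}^{q}\left(1+\frac{(b+1)y}{(b+i+1)(a(\sigma_i)+iz)+iy}\right),
\]
where $\sigma$ now orders only the items.

The function $\Psi$ is rational in $b$ as well, again with polynomially many possible denominators. After polynomially many values of $b$ we know it as a function of all three variables. Letting $b\to\infty$ gives
\[
\sum_\sigma\prod_{i=1}^q\left(1+\frac{y}{a(\sigma_i)+iz}\right).
\]
Finally put $y=tz$ and let $z\to0$. A factor tends to $1+t/i$ if $a(\sigma_i)=0$, and to 1 otherwise. By (\ref{defZ}), the coefficient of $t^\nu$ in the limit is $Z/(3^\nu\nu!)$. We have proved:

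\begin{theorem}\label{thDB}
Consider DB updating with frequency-independent fitness. Given $r$, a weighted star and an initial configuration, computing the fixation probability is \#P-hard, even if $r$ and the weights are positive integers written in unary.
\end{theorem}

\subsection{BD case}

Fix a matrix $M$ with positive rational entries, not all equal. After rescaling we may assume that they are integers. Fitness is no longer at our disposal, and the small parameter will be $s=1/N$. The sum over orderings will come from the rare event that one mutant conquers a prescribed set $J$ of leaves. We will recognize this event by a pole that no other configuration produces.

Take the $q$ items, with a value $e\in\{1,2,3\}$ to be chosen below, and two more leaves called $*$ and $0$. Put
\[
J=\{*,1,\dots,q\},\qquad L=J\cup\{0\},
\]
\begin{equation}\label{param}
p_j=z+ta_j\quad(1\le j\le q),\qquad p_*=y-\sum_{j=1}^qp_j,\qquad p_0=1-y .
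\end{equation}
Then $p(L)=1$ and $p(J)=y$. In the box
\begin{equation}\label{box}
\frac12\le y\le\frac34,\qquad\frac1{8q}\le z\le\frac1{4q},\qquad0\le t\le\frac1{16q\max_j|a_j|}
\end{equation}
all these numbers are at least $1/(16q)$.

\medskip
\textbf{Freezing the other leaves.} Fix a rational point of the box and a polynomial $N\geq|L|+3$. Give leaf $j\in L$ the weight $(1-\delta)p_j$, where $0<\delta\le1/2$. Add $b=N-1-|L|\geq2$ \textit{slow} leaves of weight $\delta/b$. We write $O^*(\cdot)$ for bounds whose constant is independent of $\delta$ and at most exponential in a polynomial of $N$ and of the length of the $p_j$.

Let $\eta$ be the fixation probability of a single A on a slow leaf. While the slow leaves include both types, the center changes at a rate bounded below, so each jump changes a slow leaf with probability $O(\delta)$. On the other hand, a path of at most two jumps, with probability at least $\delta/O^*(1)$, turns a slow leaf into A. The next change of a slow leaf is thus towards A with probability at least $1/O^*(1)$. Once all slow leaves are A, at most $N$ further jumps, each of probability at least $1/O^*(1)$, lead to fixation. It follows that $\eta\geq1/O^*(1)$.

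Consider any configuration with exactly one slow A. At most $N$ jumps, each of probability at least $1/O^*(1)$, turn the center and then all of $L$ into B. So the center and $L$ become entirely B before any slow leaf changes, except with probability $O^*(\delta)$. The fixation probability from such a configuration is therefore $\eta+O^*(\delta)$.

For $S\subseteq L$, let $\gamma^c_S$ be the probability, starting from $(c,S)$, that some slow leaf ever becomes A. We have just shown that $P^c_S=\gamma^c_S\,(\eta+O^*(\delta))$. On functions of $S\subseteq L$ define
\[
\cD u(S)=\sum_{j\in S}p_j\,(u(S)-u(S-j)),\qquad
\cU u(S)=\sum_{j\in L\setminus S}p_j\,(u(S+j)-u(S)),
\]
and let $X(S)=|S|$. By (\ref{rates}), $\gamma^0_\emptyset=0$ and
\begin{align*}
(1-\delta)\,\cD\gamma^0&=Xr_X\,(\gamma^1-\gamma^0),\\
(N-1-X)(\gamma^1-\gamma^0)&=r_{X+1}\left[\delta(1-\gamma^1)+(1-\delta)\,\cU\gamma^1\right].
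\end{align*}
Regard this as a system for $\gamma/\delta$. At $\delta=0$ its matrix is, up to sign, the generator of the chain with the slow leaves frozen at B. That chain is absorbed at $(0,\emptyset)$ in mean time $O^*(1)$. By (\ref{neumann}), $\gamma^0/\delta=u+O^*(\delta)$ and $\gamma^1/\delta=u+sE+O^*(\delta)$, where $u(\emptyset)=0$ and
\begin{align}
\cD u&=sX\,r_X\,E,\label{equ}\\
(1-s-sX)\,E&=r_{X+1}\left[1+\cU(u+sE)\right].\label{eqE}
\end{align}
In particular,
\[
\frac{P^0_{\{*\}}}{\delta\,\eta}=u(\{*\})+O^*(\delta).
\]
Take $\delta=2^{-k}$ with $k$ a large enough polynomial. Two calls to the subroutine, each for a single mutant at a leaf, then give $u(\{*\})$ with any polynomial number of digits.

\medskip
\textbf{Expansion in $s$.} By (\ref{ri}), equations (\ref{equ}) and (\ref{eqE}) make sense for complex $s$. On functions vanishing at $\emptyset$, the operator $-\cD$ generates a pure death process, so $\|\cD^{-1}\|\le\sum_j1/p_j=O(q^2)$. Also $\|\cU\|\le2$. Eliminating $u$, we get
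\[
E=\frac{r_{X+1}}{1-s-sX}\left[1+s\,\cU\big(\cD^{-1}(Xr_XE)+E\big)\right].
\]
This is a contraction for $|s|\le c/q^3$, with $c>0$ depending only on $M$. Hence $u=\sum_ku_ks^k$ and $E=\sum_kE_ks^k$ are analytic and bounded there. For polynomial $k$, extrapolation in $N$ gives $u_k(\{*\})$ with any polynomial number of digits.

To see the form of these coefficients, write functions of $S$ as multilinear polynomials in the indicators $\xi_j$ of $j\in S$. Put $\xi^T=\prod_{j\in T}\xi_j$. Then $X=\sum_j\xi_j$ and
\begin{equation}\label{mono}
\cD\xi^T=p(T)\,\xi^T,\qquad\cU\xi^T=-p(T)\,\xi^T+\sum_{j\in T}p_j\,\xi^{T-j}.
\end{equation}
We have $u_0=0$. Equation (\ref{equ}) gives $u_k$ from $E_0,\dots,E_{k-1}$, by dividing the coefficient of each $\xi^T$, $T\neq\emptyset$, by $p(T)$. Equation (\ref{eqE}) then gives $E_k$, with divisions only by $m_{22}$.

By (\ref{param}), the $p(T)$ with $T\neq\emptyset$ comprise only polynomially many distinct affine forms in $t,z,y$. Let $Q$ be their product. By induction, $m_{22}^{2k}Q^ku_k(S)$ and $m_{22}^{2k+1}Q^kE_k(S)$ are polynomials in $t,z,y$ with integer coefficients and degree at most $k(\deg Q+1)$. We can therefore round to exact values on an equally spaced grid in (\ref{box}), and interpolate. So, \textit{for polynomial $k$, we know $u_k(\{*\})$ as a rational function of $t,z,y$.} From here on we work with formal series in $s$ over the field of such functions.

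\medskip
\textbf{Terms of highest degree.} Call a series \textit{admissible} if, for each $k$, its coefficient of $s^k$ has degree at most $k$ in the $\xi_j$. Admissible series form a ring. Those for which this degree is always less than $k$ form an ideal containing $s$, and we write $\equiv$ for congruence modulo this ideal.

Put $x=sX$. The series $r_X$ and $r_{X+1}$ are admissible and congruent to $R(x)$. The recursion above shows that $u$ and $E$ are admissible, and (\ref{mono}) gives $\cU u\equiv-\cD u$. So (\ref{equ}) and (\ref{eqE}) become
\[
\cD u\equiv xR(x)E,\qquad(1-x)E\equiv R(x)(1-\cD u),
\]
whence
\begin{equation}\label{psi0}
\cD u\equiv\frac{xR(x)^2}{1-x+xR(x)^2}.
\end{equation}
If $F\neq G$, let $\psi(x)$ be the right side of (\ref{psi0}) and put $\theta=0$.

If $F=G$, the right side is just $x$, and we need one more order. In this case $r_X=1+s\kappa_0$ and $r_{X+1}=1+s\kappa_1$, where $\kappa_0$ and $\kappa_1$ are admissible and congruent to $\kappa=(m_{22}-m_{11})/G(x)$. With all $r_i$ replaced by 1, the solution of (\ref{equ}) and (\ref{eqE}) would be
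\[
\bar E=\frac1{1-(|L|+1)s},\qquad\bar u=s\bar E\sum_{j\in L}\frac{\xi_j}{p_j}.
\]
Writing $u=\bar u+su'$ and $E=\bar E+sE'$, we find
\begin{align*}
\cD u'&=x\,(E'+\kappa_0E),\\
(1-s-x)E'&=\kappa_1[1+\cU(u+sE)]+\cU(u'+sE').
\end{align*}
The same recursion shows that $u'$ and $E'$ are admissible. Since $E\equiv1$ and $1+\cU(u+sE)\equiv1-x$, we get $\cD u'\equiv x(E'+\kappa)$ and $(1-x)E'\equiv\kappa(1-x)-\cD u'$. Thus
\begin{equation}\label{psi1}
\cD u'\equiv\frac{2(m_{22}-m_{11})\,x(1-x)}{G(x)}.
\end{equation}
In this case let $\psi(x)$ be the right side of (\ref{psi1}) and put $\theta=1$.

Write $\psi(x)=\sum_k\psi_kx^k$. If $|T|=k$, the coefficient of $\xi^T$ in $X^k$ is $k!$. So in both cases, for $|T|=k\geq2$, the coefficient of $\xi^T$ in $u$ is
\begin{equation}\label{top}
\frac{k!\,\psi_k}{p(T)}\,s^{k+\theta}+O(s^{k+\theta+1}).
\end{equation}

We now use the hypothesis on $M$ to show that \textit{$\psi$ is not a polynomial}. If $\theta=1$, then $m_{11}=m_{21}\neq m_{22}$. Hence $G$ has a root, which lies outside $[0,1]$ and is a pole of $\psi$.

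If $\theta=0$, write $R=\tilde F/\tilde G$ in lowest terms, with $\tilde F$ and $\tilde G$ positive on $[0,1]$. The numerator $x\tilde F^2$ and the denominator $(1-x)\tilde G^2+x\tilde F^2$ of $\psi$ are coprime. If $\psi$ were a polynomial, the denominator would be a constant, which we may scale to 1. Then $\tilde G=1+\alpha x$ and $\tilde F=1+\beta(1-x)$, and expansion gives
\[
x(1-x)\left[2\alpha+2\beta+\alpha^2x+\beta^2(1-x)\right]=0 .
\]
This forces $\alpha=\beta=0$ or $\alpha=\beta=-4$. The first contradicts $F\neq G$, and the second contradicts $G(1)>0$.

The numerator and denominator of $\psi$ have degree at most 3. For $k\geq4$, therefore, $\psi_k$ is a fixed linear combination of the three preceding coefficients. As $\psi$ is not a polynomial, no three consecutive coefficients of positive index vanish. We choose $e\in\{1,2,3\}$ so that
\[
\psi_{q+1}\neq0,\qquad q=3\nu+e .
\]

\medskip
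\textbf{The pole at $y=0$.} Let $\cO$ be the ring of rational functions of $t,z,y$ with no pole along $y=0$. Inspecting the constant term and the coefficient of $z$ in (\ref{param}), we see that $p(T)$ vanishes identically on $y=0$ only for $T=\emptyset$ and $T=J$. So $1/p(T)\in\cO$ for all other $T$.

Put $k_0=q+1+\theta$. By (\ref{top}), the monomial $\xi^J$ does not occur in $u$ before order $k_0$. Until then the recursion stays in $\cO$, and we obtain
\begin{equation}\label{poleJ}
u_k(J)\in\cO\quad(k<k_0),\qquad u_{k_0}(J)-\frac{(q+1)!\,\psi_{q+1}}{y}\in\cO .
\end{equation}

To see how this pole reaches $u(\{*\})$, delete equation (\ref{equ}) at $S=J$ and prescribe the value at $J$ instead. The modified system has a unique formal solution. It is found order by order and, within each order, by increasing $|S|$. This requires division by $p(S)$ only for $S\neq\emptyset,J$.

Let $v$ be the solution with $v(J)=0$. Let $h$ be the solution with $h(J)=1$ of the corresponding homogeneous system, that is, $h(\emptyset)=0$ and
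\begin{equation}\label{eqh}
\cD h=Xr_X\,d\quad(S\neq J),\qquad(1-s-sX)\,d=s\,r_{X+1}\,\cU(h+d),
\end{equation}
where $d$ takes the place of $sE$. For actual weights, $h(S)$ is the probability that the frozen chain visits $(0,J)$ when started at $(0,S)$. The coefficients of $v$ and $h$ lie in $\cO$, and by uniqueness
\begin{equation}\label{split}
u=v+u(J)\,h .
\end{equation}

We claim that $h(S)$ and $d(S)$ are $O(s^{|J\setminus S|})$. Suppose that this holds for the coefficients of order less than $k$, and let $|J\setminus S|>k$. The second equation in (\ref{eqh}) expresses $d_k(S)$ through coefficients of lower order at $S$ and at the sets $S+j$, all of which vanish. The first equation then gives $h_k(S)=0$, by induction on $|S|$. This proves the claim.

Let $\hat h(S)$ and $\hat d(S)$ be the coefficients of $s^{|J\setminus S|}$. We have $\hat h(J)=1$ and $\hat d(J)=0$. For $\emptyset\neq S\subsetneq J$, (\ref{eqh}) gives
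\[
\hat d(S)=R(0)\sum_{j\in J\setminus S}p_j\,(\hat h+\hat d)(S+j),\qquad
\hat h(S)=\frac{|S|\,R(0)}{p(S)}\,\hat d(S).
\]
Iterate from $S=\{*\}$, and let $\sigma$ list the items in the reverse of the order in which they are added. The intermediate sets are $J\setminus\sigma_i$, so
\begin{equation}\label{hhat}
\hat h(\{*\})=\frac{R(0)^{q+1}\,p_1\cdots p_q}{p_*}\sum_\sigma\prod_{i=1}^{q-1}\left(1+\frac{(q+1-i)R(0)}{y-p(\sigma_i)}\right).
\end{equation}
Since $h(\{*\})$ starts at order $s^q$, equations (\ref{poleJ}) and (\ref{split}) yield
\[
\lim_{y\to0}\,y\,u_{q+k_0}(\{*\})=(q+1)!\,\psi_{q+1}\,\hat h(\{*\})\big|_{y=0}.
\]

We know the left side. Dividing by the explicit nonzero factors here and in (\ref{hhat}), we know
\[
\sum_\sigma\prod_{i=1}^{q-1}\left(1-\frac{(q+1-i)R(0)}{t\,a(\sigma_i)+iz}\right).
\]
As $t\to\infty$, the factors with $a(\sigma_i)\neq0$ tend to 1, and a polynomial in $1/z$ remains. Since $3\nu\le q-1$, its coefficient of $z^{-\nu}$ is
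\[
Z\,(-R(0))^\nu\prod_{l=1}^{\nu}\frac{q+1-3l}{3l},
\]
which gives $Z$. Together with (\ref{neutral}), this proves:

\begin{theorem}\label{thBD}
Fix a pay-off matrix with positive rational entries. Consider BD updating with the fitnesses (\ref{ri}), on stars with positive rational weights written in binary. If the four entries are equal, the fixation probabilities are given by (\ref{neutral}). Otherwise, computing the fixation probability of a single A individual at a given leaf is \#P-hard. In particular, it is \#P-hard for each fixed positive rational frequency-independent fitness $r\neq1$.
\end{theorem}

\subsection{DB case with fixed fitness}

Theorem \ref{thBD} transfers to DB if we allow one more layer of vertices. Fix a positive rational $r\neq1$, and take a star with normalized weights $p_j$. Reset all its weights to 1. Attach a pendant vertex to the center by an edge of weight $1/\delta$, and one to each leaf $j$ by an edge of weight $1/(\delta p_j)$. Each old vertex forms a \textit{pair} with its pendant vertex.

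Run DB with fitness $r$ on this tree. When every pair is of a single type, the state is described by some $(c,S)$, and only old vertices can change. In the order of (\ref{rates}), they do so at rates
\[
\delta r|S|,\qquad\delta(n-|S|)/r,\qquad\delta p_j/r,\qquad\delta rp_j,
\]
up to factors $1+O(n\delta)$. These are $\delta/r$ times the BD rates for fitness $r^2$. Such a change creates one mixed pair. The next jump makes that pair all A or all B, each with probability $1/2+O(n\delta)$.

Observed every two jumps, the process can thus be coupled with a lazy version of the BD jump chain, with failure probability $O(n\delta)$ per step. The latter chain is absorbed in $O^*(1)$ steps on average. A single A at the pendant vertex of leaf $j$ therefore fixates with probability $\frac12P^0_{\{j\}}+O^*(\delta)$, where $P^0_{\{j\}}$ refers to BD with fitness $r^2$ on the original star. Taking $\delta$ exponentially small, we obtain:

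\begin{corollary}\label{cor}
For each fixed positive rational $r\neq1$, computing the DB fixation probability of a single mutant at a given vertex is \#P-hard on trees of diameter four with positive rational weights written in binary.
\end{corollary}

\section{Conclusions}\label{secconc}

The solution of de Souza and Neves allows any frequency dependence and either update rule, but it relies on the leaves being interchangeable. With a bounded number of different weights, a linear system of polynomial size still suffices. With arbitrary weights there is no short arithmetic formula, and there is no polynomial-time algorithm unless every problem in \#P has one. Under BD this computational obstacle is present for every positive rational game other than the constant one.

Our reductions need many digits, and for DB on the star this is unavoidable. The bound on the absorption time in Sect.~\ref{secMoran} shows that simulation achieves any inverse polynomial additive error in polynomial time, with high probability.

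We have not settled the DB problem on the star itself for a fixed $r$. For BD, we do not know whether hardness persists with weights in unary, or for a mutant placed uniformly at random. The complexity on unweighted trees is also left open.

\end{document}
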